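# Greed with Foresight: Approximation Ratio k + 5/4 + O(1/k) for Submodular Maximization over k-Extendible Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Since the work of Feldman, Harshaw and Karbasi (2017), the best approximation ratio known for maximizing a non-negative submodular function over a $k$-extendible system has been $(k+1)^2/k=k+2+1/k$. We give a randomized polynomial time algorithm with a strictly better ratio for every $k\ge2$. The new ratio is $k+5/4+O(1/k)$, and for $k=2$ it is below $4.1$ instead of $4.5$. The algorithm runs a sampled greedy procedure that evaluates each element in the presence of a random phantom set, whose distribution is learned by online gradient ascent. We also show that no polynomial time algorithm achieves ratio $k+1-\varepsilon$. The additive gap between algorithms and hardness thus drops from $3/2+O(1/k)$ to $1/4+O(1/k)$.

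**Keywords:** submodular maximization, non-monotone objectives, $k$-extendible systems, approximation algorithms

## 1 Introduction

The $k$-extendible systems of Mestre (2006) include intersections of $k$ matroids, $k$-set packings and, for $k=2$, $b$-matchings. Over such a system, the greedy algorithm is a $(k+1)$-approximation for monotone submodular objectives. For non-monotone objectives, Feldman, Harshaw and Karbasi (2017) introduced SampleGreedy, which keeps each element with probability $1/(k+1)$ and then runs greedy. They proved a ratio of $(k+1)^2/k$ and a lower bound of $k+1/2-\varepsilon$. Later work made this guarantee deterministic or faster to obtain, but to our knowledge the ratio has not been improved.

The analysis of SampleGreedy loses two factors. The first is the usual $k+1$. The second is $1+1/k$, and it arises because a sampled element may destroy the value of the optimal solution. We reduce the second factor to $1+1/(4k)+O(1/k^2)$.

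Our algorithm keeps a guess $y\in[0,1)^{\mathcal N}$ of the indicator vector of the optimum. The guess defines a random *phantom set*, which need not be feasible. A variant of SampleGreedy either matches the value of the phantom set or reveals a direction in which the guess is wrong.

In our main construction, an element $u$ belongs to the phantom set with probability $y_u/k$. Elements with small $y_u$ are therefore rare. Elements with $y_u$ close to $1$ enter the phantom set early, and a time reversal lets us account for them last. The effective probability with which $u$ harms the optimum is then $y_u(1-y_u)/k\le 1/(4k)$.

**Table 1.** Non-monotone submodular maximization over $k$-extendible systems.

| | Approximation ratio |
|---|---|
| **This paper** (randomized) | $\min\{k+2+O(1/k^2),\ k+5/4+O(1/k)\}+\varepsilon$ |
| Feldman et al. (2020) (deterministic) | $k+2+1/k$ |
| Feldman et al. (2017) (randomized) | $k+2+1/k$ |
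| Inapproximability, **this paper** | $k+1-\varepsilon$ |
| Inapproximability, Feldman et al. (2017) | $k+1/2+O(1/k)-\varepsilon$ |

The improvement is in the approximation ratio only. Our algorithm is considerably slower than SampleGreedy, and it does not improve the ratio $k+1$ for monotone objectives.

**Organization.** Section 2 reviews related work, and Section 3 states our results. Section 4 analyzes the greedy subroutine. Section 5 reduces the approximation guarantee to an inequality about phantom sets, and Section 6 proves two such inequalities. The hardness result is in Appendix A.

## 2 Related Works

For the larger class of $k$-systems, Gupta et al. (2010) and Mirzasoleiman et al. (2016) obtained ratios of about $3k$ and $2k$, respectively, and Feldman et al. (2017) obtained $k+O(\sqrt k)$. For $k$-extendible systems, Li, Shin and Tsourdos (2018) accelerated SampleGreedy, and Feldman, Harshaw and Karbasi (2020) derandomized it.

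Better ratios are known for subclasses with stronger exchange properties. Examples are $k+1+1/(k-1)+\varepsilon$ for $k$ matroids (Lee, Sviridenko and Vondrák, 2010) and $0.819k+O(k^{2/3})$ for matroid $k$-parity (Feldman and Ward, 2026). These results do not cover general $k$-extendible systems.

We borrow several ideas.

- Deferring the sampling decisions, while maintaining a part of the optimum compatible with the current solution, comes from the analysis of SampleGreedy.
- Bounding the optimum by a value plus a linear error term, and removing that term by online gradient ascent (Zinkevich, 2003), is the linearization method of Pedramfar and Aggarwal (2024). Aggarwal and Lu (2026), Aggarwal and Du (2026) and Chen et al. (2027) use such comparisons for convex constraints and matroids. Here we cannot optimize linear functions over the constraint, so the guess ranges over a cube and the greedy procedure supplies part of the linear term.
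- Optimizing an average of $f$ over random sets, rather than $f$ itself, is in the spirit of the non-oblivious potential of Filmus and Ward (2014).

## 3 Preliminaries and Main Results

### 3.1 Preliminaries

Let $\mathcal N$ be a ground set of size $n$. We write $S+u$ and $S-u$ for $S\cup\{u\}$ and $S\setminus\{u\}$. Let $\Delta f(u|S)=f(S+u)-f(S)$, which is $0$ when $u\in S$. The function $f$ is *submodular* if $\Delta f(u|A)\ge\Delta f(u|B)$ whenever $A\subseteq B$ and $u\notin B\setminus A$.

**Definition 1.** A non-empty down-closed family $\mathcal I\subseteq2^{\mathcal N}$ is *$k$-extendible* if the following holds. Whenever $A\subseteq B\in\mathcal I$, $u\notin B$ and $A+u\in\mathcal I$, some $Y\subseteq B\setminus A$ with $|Y|\le k$ satisfies $(B\setminus Y)+u\in\mathcal I$.

Algorithms access $f$ and $\mathcal I$ through value and independence oracles, which accept arbitrary sets. Real arithmetic and sampling of uniform or exponential variables take unit time. We write $\mathrm{Exp}(r)$ for the exponential distribution with rate $r$, where $\mathrm{Exp}(0)=\infty$.

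Throughout, $k\ge2$ and $O$ is a fixed optimal solution. We discard every element $u$ with $\{u\}\notin\mathcal I$. If $M$ is the largest value of a set of size at most one, then $f(O)\ge M$ and $f\le nM$. The case $M=0$ is trivial, so after scaling we may assume
$$0\le f\le1\qquad\text{and}\qquad f(O)\ge1/n .$$

We use the following known result.

**Claim 1** (Buchbinder et al., 2014, Lemma 2.2). *If $g$ is non-negative and submodular, and a random set $X$ contains each element with probability at most $q$ (not necessarily independently), then $\mathbb E\,g(X)\ge(1-q)\,g(\varnothing)$.*

### 3.2 Main Contributions

**Theorem 1.** *Let $f$ be a non-negative submodular function, let $(\mathcal N,\mathcal I)$ be a $k$-extendible system with $k\ge2$, and let $\varepsilon\in(0,1)$. There is a randomized algorithm, with expected running time polynomial in $n$, $k$ and $1/\varepsilon$, that returns $S\in\mathcal I$ with $\mathbb Ef(S)\ge f(O)/(\rho_k+\varepsilon)$, where*
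$$\rho_k=\min\left\{(k+1)\,\frac{1+\sqrt{1+4/k}}2,\quad k+\frac54+\frac{85k+39}{16k^2-20k+20}\right\}.$$

Since $\sqrt{1+4/k}<1+2/k$, we have $\rho_k<(k+1)^2/k$ for every $k\ge2$. For example, $\rho_2<4.10$, $\rho_3<5.06$ and $\rho_{100}<101.31$. The previous ratios were $4.5$, $5.33\ldots$ and $102.01$.

**Theorem 2.** *For all constants $k\ge2$ and $\varepsilon>0$, no algorithm making polynomially many oracle queries achieves ratio $k+1-\varepsilon$ for maximizing a non-negative submodular function over a $k$-extendible system.*

The remaining gap of $1/4+O(1/k)$ is left open.

## 4 Lookahead Greedy: Competing with a Phantom Set

Fix a guess $y\in[0,1)^{\mathcal N}$. A *plan* assigns to every element $u$ a probability $p_u\in[0,1]$ and a multiplier $a_u\ge1/k$. Its *rates* are $r_u=a_uy_u$. Draw independently a horizon $T\sim\mathrm{Exp}(1)$, coins $\chi_u\sim\mathrm{Bernoulli}(p_u)$, and arrival times $A_u\sim\mathrm{Exp}(r_u)$. The *phantom set* of the plan is
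$$Z=\{u:\ \chi_u=1,\ A_u\le T\}.$$
Note that $\Pr[u\in Z]=p_ur_u/(1+r_u)$.

**Definition 2.** A plan is *admissible* if
$$a_u(kp_u-\beta_uy_u)\le1\quad\text{for every }u, \tag{1}$$
where one of the following holds:

- *Type I:* $\beta_u=\min\{1,kp_u\}$ for every $u$.
- *Type II:* $p_u=1$ and $\beta_u=k$ for every $u$.

The algorithm maintains a solution $S$ and a set $U$ of elements not yet considered. For disjoint sets $S,U$ and an element $u\in U$, define the *potential*, the *gain* and the *score* by
$$P(S,U)=\mathbb E\,f(S\cup(Z\cap U)),$$
$$G_u(S,U)=\mathbb E\big[\chi_u\,\Delta f(u|S\cup(Z\cap U))\big],\qquad s_u(S,U)=a_uG_u(S,U).$$

> **Algorithm 1: LookaheadGreedy** (guess $y$, admissible plan, accuracy $\delta$)
>
> 1. Let $S\leftarrow\varnothing$ and $U\leftarrow\mathcal N$.
> 2. For every $u\in U$, let $\sigma_u\in[-1,1]$ be an estimate of $s_u(S,U)$ with error at most $\delta$.
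> 3. If some $v\in U$ has $S+v\in\mathcal I$ and $\sigma_v>0$, choose such a $v$ maximizing $\sigma_v$. Remove $v$ from $U$, add it to $S$ with probability $p_v$, and go to Step 2.
> 4. Return $S$ and the vector $\xi$, where $\xi_u=\sigma_u$ for $u\in U$ and $\xi_u=\beta_u\sigma_u$ for $u\notin U$.

Once $v$ leaves $U$, the value $\sigma_v$ no longer changes. The output satisfies $S\in\mathcal I$ and $\|\xi\|_\infty\le k$.

To implement Step 2, observe that
$$s_u(S,U)=\frac{a_up_u}{1+r_u}\;\mathbb E\,\Delta f\big(u\,|\,(S\cup(\tilde Z\cap U))-u\big),$$
where $\tilde Z$ is generated like $Z$ but with $T\sim\mathrm{Exp}(1+r_u)$. By (1), $ka_up_u\le1+\beta_ur_u\le k(1+r_u)$. Hence the score is the mean of a variable in $[-1,1]$ that we can sample. We assume for now that all estimates are accurate, and account for failures in Section 5.

The analysis rests on two lemmata. The first describes the potential and the scores.

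**Lemma 1.** *Let $S,U$ be disjoint and let $v\in U$. Let $S'$ equal $S+v$ with probability $p_v$, and $S$ otherwise. Then:*

*(a) $P(S,U)=f(S)+\sum_{u\in U}y_u\,s_u(S,U)$.*

*(b) $\mathbb E\,P(S',U-v)=P(S,U)+G_v(S,U)$.*

*(c) For $u\in U-v$, both $s_u(S+v,U-v)$ and $\mathbb E\,s_u(S',U-v)$ are at most $s_u(S,U)$.*

*Proof.* Let $W=S\cup(Z\cap U)$ and $\varphi(t)=\mathbb E[f(W)\mid T=t]$. Given $T=t$, each $u\in U$ belongs to $W$ independently with probability $p_u(1-e^{-r_ut})$. Therefore
$$\varphi'(t)=\sum_{u\in U}r_u\,p_ue^{-r_ut}\,\mathbb E[\Delta f(u|W-u)\mid T=t]=\sum_{u\in U}r_u\,\mathbb E[\chi_u\Delta f(u|W)\mid T=t].$$
Integration by parts gives $P(S,U)=\varphi(0)+\int_0^\infty e^{-t}\varphi'(t)\,dt=f(S)+\sum_{u\in U}r_uG_u(S,U)$. This proves (a).

The coin $\chi_v$ is independent of $Z-v$ and of the other coins, so we may use it to determine $S'$. Then $S'\cup(Z\cap(U-v))$ equals $W+v$ if $\chi_v=1$, and $W$ otherwise. This proves (b). Both parts of (c) follow from $\Delta f(u|W+v)\le\Delta f(u|W)$. ∎

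The second lemma is the only place where the algorithm's analysis uses $k$-extendibility. In its statement, $U$ is the final set.

**Lemma 2.** $\displaystyle\mathbb E\langle\xi,\mathbf 1_O\rangle\le\mathbb E\sum_{v\notin U}kp_v\sigma_v+(k+2)n\delta.$

*Proof for Type I.* During the execution we maintain a set $B\subseteq O\cap U$ with $S\cup B\in\mathcal I$. Initially $B=O$. When the algorithm considers $v$, we update $B$ as follows.

- If $v\in B$, we remove $v$ from $B$, whether or not it is added to $S$.
- If $v\notin B$ and $v$ is added to $S$, we use Definition 1 to *evict* at most $k$ elements from $B$ and restore the independence of $S\cup B$.
- Otherwise $B$ is unchanged.

Thus $B$ depends only on the past. Define, for the current sets,
$$\Psi=\sum_{o\in(O\cap U)\setminus B}s_o(S,U)+\sum_{o\in O\setminus U}\beta_o\sigma_o .$$
Initially $\Psi=0$. Condition on everything up to the choice of $v$, but not on its coin. We claim that the expected increase of $\Psi$ in this iteration is at most $kp_v\sigma_v+(k+1)\delta$.

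By Lemma 1(c), the terms of previously evicted elements other than $v$ do not increase in expectation. If $v\in B$, the only other change is the new term $\beta_v\sigma_v\le kp_v\sigma_v$.

Suppose now that $v\notin B$. If $v\in O$, its term changes from $s_v(S,U)$ to $\beta_v\sigma_v\le\sigma_v$, an increase of at most $\delta$. In addition, with probability $p_v$, up to $k$ elements $o$ are evicted. Each of them satisfied $S+o\in\mathcal I$ when $v$ was chosen. By Lemma 1(c) and the choice of $v$, its new term is at most $s_o(S,U)\le\sigma_v+\delta$. The claim follows.

There are at most $n$ iterations. At termination, every $o\in B$ satisfies $S+o\in\mathcal I$, and so $\xi_o\le0$. Hence $\langle\xi,\mathbf 1_O\rangle\le\Psi+n\delta$, which completes this case.

*Proof for Type II.* Now every considered element is added, so by Lemma 1(c) the scores never increase. Let $S$ be the final solution, and let $v_1,v_2,\dots$ be the elements of $S\setminus O$ in the order of their addition. Put $C_j=(S\cap O)\cup\{v_1,\dots,v_j\}$ and $B_0=O\setminus S$. By Definition 1, there are sets $B_j\subseteq B_{j-1}$ with $|B_{j-1}\setminus B_j|\le k$ and $C_j\cup B_j\in\mathcal I$.

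When $v_j$ was chosen, the solution was a subset of $C_{j-1}$, so every $o\in B_{j-1}$ could have been added. Consequently $\xi_o\le\sigma_{v_j}+2\delta$ for $o\in B_{j-1}\setminus B_j$. The elements of the last set $B_j$ can be added to $S$, so they have $\xi_o\le0$. Finally, $\xi_o=k\sigma_o$ for $o\in S\cap O$. Summing gives $\langle\xi,\mathbf 1_O\rangle\le k\sum_{v\in S}\sigma_v+2n\delta$. ∎

Together, the two lemmata give the guarantee of the subroutine.

**Lemma 3.** *For every admissible plan, the output of Algorithm 1 satisfies*
$$\mathbb Ef(S)\ge\mathbb Ef(Z)+\mathbb E\langle\xi,\mathbf 1_O-y\rangle-3kn\delta .$$

*Proof.* Let $G_v$ denote the gain of $v$ when it is considered, and let $s_u$ denote the final score of $u\in U$. The initial potential is $\mathbb Ef(Z)$. By Lemma 1(a) and (b),
$$\mathbb Ef(S)=\mathbb Ef(Z)+\mathbb E\sum_{v\notin U}G_v-\mathbb E\sum_{u\in U}y_us_u .$$
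Since $\sigma_v>0$ and $a_v\ge1/k$, inequality (1) gives
$$G_v\ge(\sigma_v-\delta)/a_v\ge kp_v\sigma_v-y_v\xi_v-k\delta .$$
Also $s_u\le\xi_u+\delta$. Thus
$$\mathbb Ef(S)\ge\mathbb Ef(Z)+\mathbb E\sum_{v\notin U}kp_v\sigma_v-\mathbb E\langle\xi,y\rangle-kn\delta .$$
Apply Lemma 2 and use $2k+2\le3k$. ∎

## 5 Learned Greedy: Improving the Guess

It remains to compare phantom sets with $O$. The comparison may contain an error that is linear in $\mathbf 1_O-y$.

**Definition 3.** A *$\rho$-certificate* consists of weights $c_1,c_2\ge0$ with $c_1+c_2=\rho$, and an expected polynomial time procedure that does not know $O$. Given $y\in[0,1)^{\mathcal N}$, the procedure outputs two admissible plans, possibly random, and a random vector $\hat d\in[-4,4]^{\mathcal N}$. The phantom sets $Z_1,Z_2$ of the two plans must satisfy
$$c_1\,\mathbb Ef(Z_1)+c_2\,\mathbb Ef(Z_2)\ge f(O)-\langle\mathbb E\hat d,\mathbf 1_O-y\rangle. \tag{2}$$

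> **Algorithm 2: LearnedGreedy** ($\rho$-certificate, $\varepsilon$)
>
> 1. Let $C=4+k\rho$, $\ \delta=\varepsilon/(6n^2C(\rho+1))$, $\ Q=\lceil\delta^{-2}\rceil$ and $y\leftarrow0$.
> 2. Repeat $Q$ times:
>    - Obtain two plans and a vector $\hat d$ from the certificate at $y$.
>    - Run Algorithm 1 with each plan, obtaining $(S_1,\xi^1)$ and $(S_2,\xi^2)$.
>    - Let $\ell=\hat d-c_1\xi^1-c_2\xi^2$. Replace $y$ by the projection of $y+(\delta/C)\ell$ onto $[0,1-\delta]^{\mathcal N}$.
> 3. Return the best set produced by any run of Algorithm 1.

**Lemma 4.** *Algorithm 2 has approximation ratio at most $\rho+\varepsilon$. Its expected running time is polynomial in $n$, $k$, $\rho$ and $1/\varepsilon$.*

*Proof.* By Hoeffding's inequality, $O(\delta^{-2}\log(n/\delta))$ samples per estimate make all estimates in the entire execution accurate with probability at least $1-\delta$. This gives the running time. We first analyze an idealized execution in which every inaccurate estimate is replaced by the true score.

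Let $S^*$ be the output, and let $y_t,\ell_t$ be the vectors of round $t$. Apply Lemma 3 conditioned on the past and on the plans, and then apply (2). For every $t$ this gives
$$\rho\,\mathbb Ef(S^*)\ge f(O)-\mathbb E\langle\ell_t,\mathbf 1_O-y_t\rangle-3nC\delta. \tag{3}$$

Put $y^*=(1-\delta)\mathbf 1_O$. We have $\|\ell_t\|_\infty\le C$, and projection does not increase the distance to $y^*$. Hence
$$\|y_{t+1}-y^*\|_2^2\le\|y_t-y^*\|_2^2-\frac{2\delta}C\langle\ell_t,y^*-y_t\rangle+n\delta^2 .$$
Summing over $t$ yields $\frac1Q\sum_t\langle\ell_t,y^*-y_t\rangle\le nC\delta$. Replacing $y^*$ by $\mathbf 1_O$ adds at most $nC\delta$. Averaging (3) over $t$ now gives $\rho\,\mathbb Ef(S^*)\ge f(O)-5nC\delta$.

The real execution differs from the idealized one with probability at most $\delta$, and $0\le f\le1$. Its output therefore satisfies
$$\rho\,\mathbb Ef(S^*)\ge f(O)-6nC\delta\ge\Big(1-\frac{\varepsilon}{\rho+1}\Big)f(O)\ge\frac{\rho}{\rho+\varepsilon}\,f(O).\qquad∎$$

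## 6 Time Reversal: Constructing the Certificates

We construct one certificate for each term in $\rho_k$. Fix $y\in[0,1)^{\mathcal N}$.

### 6.1 A Certificate for Large k

Order $O$ as $o_1,\dots,o_m$ by non-increasing $y$-value. Extend this to a total order $\prec$ on $\mathcal N$ in which $O$ comes first. Define
$$O^i=\{o_1,\dots,o_i\},\qquad w_i=\Delta f(o_i|O^{i-1}),$$
$$O_\lambda=\{o\in O:y_o\ge\lambda\},\qquad J=\int_0^1f(O_\lambda)\,d\lambda .$$
Each $O_\lambda$ is a prefix of the order. Moreover, $w_i\ge\Delta f(o_i|O-o_i)\ge0$, because $O$ is optimal.

The first plan has $p_u=p:=1/k$ and $a_u=1/(1-y_u)$. It is admissible of Type I. Let $Z$ be its phantom set, and let $V=\mathbb Ef(Z)$. Note that $1+r_u=1/(1-y_u)$ and $\Pr[u\in Z]=py_u$.

We assign a random *level* to every element. Let $T'$ and $(A'_u)$ be independent copies of $T$ and $(A_u)$, and define
$$L_u=\max\{0,\,1-A'_u/T'\},\qquad Z^\lambda=\{u\in Z:L_u\le\lambda\}\quad(0\le\lambda\le1).$$
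The levels are independent of the variables that define $Z$, and
$$\Pr[L_u\le\lambda]=\Pr[A'_u\ge(1-\lambda)T']=\frac1{1+r_u(1-\lambda)}=\frac{1-y_u}{1-\lambda y_u}.$$
Consequently,
$$\Pr[u\in Z^0]=p\,y_u(1-y_u)\le\frac p4,\qquad\Pr[0<L_u\le\lambda]=\frac{\lambda y_u(1-y_u)}{1-\lambda y_u}\le\lambda. \tag{4}$$

Let $d_u=\mathbb E\,\Delta f(u|Z^{y_u}-u)$. The next lemma explains this definition.

**Lemma 5.** $V=f(\varnothing)+p\,\langle d,y\rangle$.

*Proof.* Insert the elements of $Z$ in *decreasing* order of arrival time, and add up their marginals. Condition on $u\in Z$, an event of probability $py_u$. Then $A_u$ and $T-A_u$ are independent, with distributions $\mathrm{Exp}(1+r_u)$ and $\mathrm{Exp}(1)$. So this pair is distributed like $((1-y_u)T',\,T)$ without the conditioning.

Given $A_u=\theta$ and $T-A_u=t$, each $v\ne u$ is inserted before $u$ independently with probability $pe^{-r_v\theta}(1-e^{-r_vt})$. Given $(1-y_u)T'=\theta$ and $T=t$, each $v\neq u$ belongs to $Z^{y_u}$ independently with the same probability. Thus the set inserted before $u$ is distributed like $Z^{y_u}-u$, and the expected contribution of $u$ is $py_ud_u$. ∎

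We next bound the marginals of the optimal elements. Let $X_i=Z^{y_{o_i}}$.

**Lemma 6.** $\displaystyle\mathbb E\sum_{i=1}^m\Delta f(o_i|O^{i-1}\cup X_i)\ge\Big(1-\frac p4\Big)f(O)-\frac{V+pJ}{1-p}$.

*Proof.* Start with the set $D=Z$ and decrease a parameter $\lambda$ from $1$ to $0$.

- At $\lambda=y_{o_i}$, add $o_i$ to $D$.
- At $\lambda=L_u>0$, for $u\in Z\setminus O_\lambda$, delete $u$ from $D$.

At equal values of $\lambda$, the additions come first and follow the order $\prec$. Just before $o_i$ is added, $D=O^{i-1}\cup X_i$. At the end, $D=O\cup Z^0$. Therefore
$$\sum_i\Delta f(o_i|O^{i-1}\cup X_i)=f(O\cup Z^0)-f(Z)-H, \tag{5}$$
where $H$ is the total change in $f(D)$ caused by deletions. By (4) and Claim 1, $\mathbb Ef(O\cup Z^0)\ge(1-p/4)f(O)$. It remains to bound $\mathbb EH$.

Define
$$h_u(\lambda)=\max\Big\{0,\ -\Delta f\big(u\,\big|\,(Z-u)\cup\{o\in O_\lambda:o\prec u\}\big)\Big\}.$$
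This function is non-increasing in $\lambda$, and it depends neither on $\chi_u$ nor on the levels. When $u$ is deleted, all elements added so far precede it in $\prec$. By submodularity, the deletion increases $f(D)$ by at most $h_u(L_u)$. Hence
$$\mathbb EH\le\sum_u\mathbb E\big[\chi_u\,\mathbf 1[L_u>0]\,h_u(L_u)\big]\le p\int_0^1\sum_u\mathbb E\,h_u(\lambda)\,d\lambda. \tag{6}$$
For the last inequality, note that every superlevel set of $h_u$ in $(0,1]$ is an interval starting at $0$. By (4), the probability that it contains $L_u$ is at most its length.

Fix $\lambda$. We claim that
$$\sum_{u\notin Z}h_u(\lambda)\le f(O_\lambda)+f(Z). \tag{7}$$
Let $Y$ be the set of elements with a negative marginal with respect to $Z\cup O_\lambda$. By submodularity and non-negativity,
$$\sum_{u\notin Z\cup O_\lambda}h_u(\lambda)\le f(Z\cup O_\lambda)-f(Z\cup O_\lambda\cup Y)\le f(Z\cup O_\lambda).$$
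For $o_i\in O_\lambda$, the quantity $w_i-\Delta f(o_i|Z\cup O^{i-1})$ is non-negative. When $o_i\notin Z$, it is also at least $h_{o_i}(\lambda)$, since $w_i\ge0$. Summing over the prefix $O_\lambda$ gives
$$\sum_{o\in O_\lambda\setminus Z}h_o(\lambda)\le f(O_\lambda)-f(\varnothing)-f(Z\cup O_\lambda)+f(Z).$$
Adding the last two inequalities proves (7).

The event $\chi_u=0$ has probability $1-p$, implies $u\notin Z$, and is independent of $h_u$. So (7) yields $(1-p)\sum_u\mathbb E\,h_u(\lambda)\le f(O_\lambda)+V$. By (6), $\mathbb EH\le p(J+V)/(1-p)$. Substituting into (5) completes the proof. ∎

**Lemma 7.** $\displaystyle\langle d,\mathbf 1_O\rangle\ge\Big(1-\frac p{4(1-p)}\Big)f(O)-\frac{V+pJ}{(1-p)^2}$.

*Proof.* Let $e_i=w_i-\Delta f(o_i|O^{i-1}\cup(X_i-o_i))$. By submodularity, $e_i\ge0$ and $d_{o_i}\ge w_i-\mathbb Ee_i$.

The variable $w_i-\Delta f(o_i|O^{i-1}\cup X_i)$ is non-negative, and it equals $e_i$ when $\chi_{o_i}=0$. Since $e_i$ is independent of $\chi_{o_i}$, the expectation of this variable is at least $(1-p)\,\mathbb Ee_i$. Summing over $i$ and using Lemma 6,
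$$(1-p)\sum_i\mathbb Ee_i\le\frac p4f(O)-f(\varnothing)+\frac{V+pJ}{1-p}.$$
The lemma follows because $\sum_iw_i=f(O)-f(\varnothing)$ and $f(\varnothing)\ge0$. ∎

Combine Lemmata 5 and 7, substitute $p=1/k$, and multiply by $(k-1)^2$. This gives
$$(k^3-k^2+k)\,V+kJ\ \ge\ \Big((k-1)^2-\frac{k-1}4\Big)f(O)-(k-1)^2\langle d,\mathbf 1_O-y\rangle. \tag{8}$$

The second plan cancels the term $kJ$ by favoring elements with large $y_u$. It has $p_u=1$ and $a_u=(1+y_u)/k$. It is admissible of Type II, since $a_u(k-ky_u)=1-y_u^2$. Let $Z'$ be its phantom set, let $V'=\mathbb Ef(Z')$, and let $d'_u=(1+y_u)\,\mathbb E\,\Delta f(u|Z')$.

**Lemma 8.** $(k+2)^2\,V'\ge kf(O)+kJ-(k+2)\langle d',\mathbf 1_O-y\rangle$.

*Proof.* Lemma 1(a), with $S=\varnothing$ and $U=\mathcal N$, gives $kV'\ge\langle d',y\rangle$. All rates are at most $2/k$, so $Z'$ contains each element with probability at most $2/(k+2)$. By submodularity and Claim 1, every fixed set $W$ satisfies
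$$\sum_{o\in W}\mathbb E\,\Delta f(o|Z')\ge\mathbb Ef(W\cup Z')-V'\ge\frac k{k+2}f(W)-V'.$$
Take this inequality for $W=O$, and add its integral over $\lambda\in[0,1]$ for $W=O_\lambda$. The result is
$$\langle d',\mathbf 1_O\rangle\ge\frac k{k+2}\big(f(O)+J\big)-2V'.$$
Combine this with $kV'\ge\langle d',y\rangle$ and multiply by $k+2$. ∎

**Lemma 9.** *There is a $\rho$-certificate with $\rho=k+\frac54+\frac{85k+39}{16k^2-20k+20}$.*

*Proof.* Let $\kappa=k^2-\frac54k+\frac54$. Adding (8) and Lemma 8 gives
$$(k^3-k^2+k)\,V+(k+2)^2\,V'\ge\kappa f(O)-\big\langle(k-1)^2d+(k+2)d',\ \mathbf 1_O-y\big\rangle .$$
After division by $\kappa$, this is (2) with
$$\rho=\frac{k^3+5k+4}{\kappa}=k+\frac54+\frac{85k+39}{16k^2-20k+20}.$$
One sample of $Z$, of the levels and of $Z'$ gives an unbiased estimate of the required vector. Its entries have absolute value at most $(k^2+5)/\kappa\le4$. ∎

### 6.2 A Certificate for Every k

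The lower order terms in Lemma 9 are costly for small $k$. We avoid them by using only two classes of elements. Let $\tau$ be the positive root of $\tau+\tau^2/k=1$. Then
$$\frac1\tau=1+\frac\tau k=\frac{1+\sqrt{1+4/k}}2,\qquad\sqrt3-1\le\tau<1 .$$
For a parameter $p\in[1/k,1]$, put
$$r=\frac\tau{kp-\tau},\qquad z(t)=p(1-e^{-rt}),\qquad\Lambda(t)=-\ln(1-z(t)).$$
Then $\mathbb E\,z(T)=\tau/k$. Also $r\ge\tau/(k-\tau)=k/(k^2-\tau^2)\ge1/k$.

**Observation 1.** *Some $p\in[1/k,1]$ satisfies $\mathbb E\,\Lambda(T)=1/k$.*

*Proof.* The expectation is continuous in $p$ by dominated convergence, since $\Lambda(t)\le rt$. At $p=1$ it equals $r\ge1/k$.

At $p=1/k$ we have $z\le1/2$, and therefore $\Lambda\le z+\frac45z^2$. A direct computation gives $\mathbb E\,z(T)^2=2\tau^2/((1+\tau)k^2)$. Since $\tau\ge3/5$, we get $\mathbb E\,\Lambda(T)\le\tau/k+\tau^2/k^2=1/k$. ∎

Fix this $p$. It depends only on $k$, and we treat it as a known constant. (It can be approximated by bisection. An error of $\eta$ in $k\,\mathbb E\Lambda(T)$ changes the certificate inequality below by only $O(n\eta)$.)

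Call $u$ *high* if $y_u\ge\tau$, and *low* otherwise. We use plans of the following form:
$$\text{low }u:\ \ p_u=1,\ a_u=1/k;\qquad\qquad\text{high }u:\ \ p_u\le p,\ a_u=r/y_u. \tag{9}$$
All of them are admissible of Type I. This is immediate for low elements. For high elements, the function $x\mapsto x-y_u\min\{1,x\}$ is increasing, so the left side of (1) is at most $(r/y_u)(kp-y_u)\le(r/\tau)(kp-\tau)=1$.

For $x\in[0,\infty)^{\mathcal N}$, let $R(x)$ contain each $u$ independently with probability $1-e^{-x_u}$. Define a vector $\boldsymbol\Lambda(t)$ by $\Lambda_u(t)=\Lambda(t)$ for high $u$, and $\Lambda_u(t)=y_ut/k$ for low $u$. For $\theta\ge0$, let
$$Z[\theta]=R\big(\boldsymbol\Lambda(\theta+T)-\boldsymbol\Lambda(\theta)\big).$$
Given $T=t$, a high element belongs to $Z[\theta]$ with probability $p(\theta)(1-e^{-rt})$, where
$$p(\theta)=\frac{pe^{-r\theta}}{1-p+pe^{-r\theta}}=\frac{\Lambda'(\theta)}r\le p .$$
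So $Z[\theta]$ is distributed as the phantom set of a plan of the form (9). Note that $p(\theta)$ and $\Lambda'(\theta)$ are non-increasing.

**Lemma 10.** *Every set function $g$ satisfies*
$$\mathbb E\,g(Z[0])=g(\varnothing)+\sum_u\int_0^\infty e^{-\theta}\Lambda_u'(\theta)\,\mathbb E\,\Delta g(u|Z[\theta])\,d\theta .$$

*Proof.* Let $\Gamma(x)=\mathbb E\,g(R(x))$, so that $\partial_u\Gamma(x)=\mathbb E\,\Delta g(u|R(x))$. Consider
$$\Phi(\theta)=e^{-\theta}\,\mathbb E\,g(Z[\theta])=\int_\theta^\infty e^{-t}\,\Gamma\big(\boldsymbol\Lambda(t)-\boldsymbol\Lambda(\theta)\big)\,dt .$$
Differentiation gives
$$-\Phi'(\theta)=e^{-\theta}g(\varnothing)+e^{-\theta}\sum_u\Lambda'_u(\theta)\,\mathbb E\,\Delta g(u|Z[\theta]).$$
Integrate over $[0,\infty)$. ∎

**Lemma 11.** *There is a $\rho$-certificate with $\rho=(k+1)/\tau$.*

*Proof.* By Observation 1 and integration by parts, $k\Lambda'(\theta)e^{-\theta}$ is a probability density. Draw $\Theta$ from it, and let $X=Z[\Theta]$. Rejection sampling from $\mathrm{Exp}(1)$ produces $\Theta$ in $k\Lambda'(0)=O(k)$ expected trials. Put $d_u=\mathbb E\,\Delta f(u|X)$.

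We first show that $X$ contains each element with probability at most $1-\tau$. For a low element the probability is $y_u/(k+y_u)\le\tau/(k+\tau)=1-\tau$. For a high element $u$, apply Lemma 10 to $g(W)=\mathbf 1[u\in W]$. It gives $\tau/k=\Pr[u\notin X]/k$, as required. By submodularity and Claim 1,
$$\langle d,\mathbf 1_O\rangle\ge\mathbb Ef(O\cup X)-\mathbb Ef(X)\ge\tau f(O)-\mathbb Ef(X). \tag{10}$$

Next, let $g$ be non-negative and submodular, and let $u$ be low. The sets $Z[\theta]$ can be coupled so that increasing $\theta$ only removes high elements. Hence $\mathbb E\,\Delta g(u|Z[\theta])$ is non-decreasing in $\theta$. On the other hand, $k\Lambda'(\theta)$ is non-increasing and has mean $1$ under $\mathrm{Exp}(1)$. Chebyshev's correlation inequality gives
$$\int_0^\infty e^{-\theta}\,\mathbb E\,\Delta g(u|Z[\theta])\,d\theta\ge\mathbb E\,\Delta g(u|X).$$
By Lemma 10, therefore,
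$$k\,\mathbb E\,g(Z[0])\ge\sum_{u\text{ low}}y_u\,\mathbb E\,\Delta g(u|X)+\sum_{u\text{ high}}\mathbb E\,\Delta g(u|X). \tag{11}$$

Let $K$ contain all low elements, and each high element $u$ independently with probability $y_u$. Then $Z_1=Z[0]\cap K$ is the phantom set of the plan (9) with $p_u=y_up$ for high $u$. Apply (11) to $g(W)=f(W\cap K)$. By submodularity, $\Delta g(u|X)\ge\mathbf 1[u\in K]\,\Delta f(u|X)$. Averaging over $K$ gives $k\,\mathbb Ef(Z_1)\ge\langle d,y\rangle$. Together with (10),
$$k\,\mathbb Ef(Z_1)+\mathbb Ef(X)\ge\tau f(O)-\langle d,\mathbf 1_O-y\rangle .$$
After division by $\tau$, this is (2) with $Z_2=X$ and $\hat d_u=\Delta f(u|X)/\tau\in[-2,2]$. ∎

*Proof of Theorem 1.* Run Algorithm 2 with the better of the certificates from Lemmata 9 and 11. This certificate has $\rho=\rho_k$, so Lemma 4 gives the stated ratio and running time. ∎

## Appendix A: Hardness for Non-monotone Objectives

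We combine the set system of Feldman et al. (2017) with a directed cut objective of the kind used by Vondrák (2013) and by Oveis Gharan and Vondrák (2011). Two known results are needed.

**Claim 2** (Feldman et al., 2017, Appendix A). *Let $h$ be a multiple of $2k$, and let $H$ be the union of disjoint sets $H_1,\dots,H_h$ of size $km$ each. There is a $k$-extendible system $\mathcal M$ on $H$ with the following properties.*

- *Some independent subset of $H_1$ has size at least $km(1-2k/h)$.*
- *After a uniformly random permutation of $H$, the independence of any fixed set in $\mathcal M$ differs from its independence in the uniform matroid of rank $m$ with probability at most $e^{-2km/h^2}$.*

**Claim 3** (Vondrák, 2013, Lemmata 3.1 and 3.2). *Let $F$ be the multilinear extension of a non-negative submodular function that is invariant under a permutation group. Let $\bar x$ denote the average of $x$ over the group. For every $\eta>0$ there are $\gamma>0$ and a non-negative function $\hat F$ with the following properties.*

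- *$|\hat F-F|\le\eta$ everywhere.*
- *$\hat F(x)=\hat F(\bar x)$ whenever $\|x-\bar x\|_2^2\le\gamma$.*
- *Replace the coordinates by clusters of equal size, and let $x(S)$ list the fractions of the clusters that lie in $S$. Then $S\mapsto\hat F(x(S))$ is submodular.*

*Proof of Theorem 2.* Add to $\mathcal M$ a set $H'$ of unconstrained elements, divided into clusters $H'_1,\dots,H'_h$ of size $km$. The system remains $k$-extendible. For $x=(b,b')\in[0,1]^{2h}$, let
$$F(b,b')=\sum_{i=1}^hb_i(1-b'_i)+\frac1{kh}\sum_{i=1}^hb'_i .$$
This is the multilinear extension of a directed cut function plus a non-negative linear function. It is invariant under permuting the indices of $b$ and $b'$ simultaneously. Our objective is $\hat F(x(S))$ from Claim 3, where $b_i$ and $b'_i$ correspond to $H_i$ and $H'_i$.

Take the large independent subset of $H_1$ together with $H'\setminus H'_1$. This feasible set has value at least
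$$1-\frac{2k}h+\frac{1-1/h}k-\eta. \tag{12}$$

Now consider a reference instance with objective $\hat F(\overline{x(S)})$ and constraint $|S\cap H|\le m$. A feasible set has $\sum_ib_i\le1/k$. If $\theta$ is the average of its coordinates $b'_i$, its value is at most
$$\frac{1-\theta}k+\frac\theta k+\eta=\frac1k+\eta .$$

Permute $H$ and $H'$ independently and uniformly at random. The reference instance is unaffected. Fix $k$, $h$ and $\eta$, and let $m$ grow. For any fixed set $S$, Hoeffding's inequality for sampling without replacement gives $\|x(S)-\overline{x(S)}\|_2^2\le\gamma$ with probability $1-e^{-\Omega(m)}$. By Claims 2 and 3, the two instances therefore agree on the value and the independence of $S$ with probability $1-e^{-\Omega(m)}$.

Fix the random choices of an algorithm that makes polynomially many queries. Its queries and its output on the reference instance are then fixed sets. By a union bound, with probability $1-o(1)$ it behaves identically on the real instance, and its output has value at most $1/k+\eta$. The objective is bounded independently of $m$. So for some choice of the permutations, the expected value of the output is at most $1/k+\eta+o(1)$.

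The ratio between (12) and $1/k+\eta$ tends to $k+1$ as $h\to\infty$ and $\eta\to0$, which proves the theorem. ∎
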